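# A short proof of the asymptotics of the $p$-step-ahead algorithm for D-optimal nonlinear regression design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-step-ahead algorithm of Freise, Gaffke and Schwabe samples in batches, each batch being a best saturated design for the D-criterion at the latest estimate. Those authors proved strong consistency and asymptotic normality of least squares and maximum likelihood estimators under the algorithm, and asymptotic D-optimality of the designs when some saturated design is locally D-optimal. A short proof of all these results is given. The only property of the iteration rule that requires an argument is that its graph is compact. The errors enter through one signed measure on the experimental region, which tends weakly to zero. No separation constants, eigenvalue bounds or quadratic bounds on the likelihood are needed, and one argument covers both estimators, both model classes and initial designs of any size.

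## 1 Introduction

The martingale approach to estimation under adaptive designs was developed by Lai and Wei [10], Lai [9], and Chen, Hu and Ying [2]. For a concrete design algorithm one still has to show that the selected points carry enough information. For the adaptive Wynn algorithm this problem was treated by Pronzato [12] on finite experimental regions, and by Freise, Gaffke and Schwabe [4, 5] on compact ones. Batch schemes appear in Ford, Torsney and Wu [3] and in Müller and Pötscher [11]. The asymptotic theory of the $p$-step-ahead algorithm is due to Freise, Gaffke and Schwabe [6]. Its main results are Theorems 5.1, 5.2, 6.1, 6.2 and Corollary 4.1 of that paper, and we know of no proofs of them besides the original ones.

Here those results are proved in full, by means of three simplifications.

* All batches the algorithm can select form a compact set, and each of them identifies the parameter. This replaces the separation and eigenvalue estimates behind Lemma 4.3 of [6]. The same compactness replaces the determinant estimates behind Lemmas 4.1 and 4.2 of [6].
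* Consistency is proved at a cluster point of the estimates. There only the zeros of the limiting contrast matter, so no growth bound on the sum of squares or on the likelihood is required.
* Both estimators maximize a criterion that is affine in the responses. All noise terms are thus integrals against one signed measure. A single lemma on that measure handles the noise in the consistency proof and the remainder in the normality proof.

The ingredients are classical. The closed graph is the elementary part of the maximum theorem of Berge [1], and the common criterion is the quasi-likelihood of Wedderburn [13]. Splitting a criterion into contrast and noise goes back at least to Jennrich [8] and Wu [14]. Our Lemma 5.1 is a parameter-free form of the uniform strong laws in [8] and [4], with the usual proof by approximation. A compactness argument, on a set of well separated points, occurs in [6] in the case of saturated identifiability. Our application of the central limit theorem to the score follows [6]. The only limit theorems we quote for the errors are the textbook strong law and central limit theorem for martingales. No result of [4, 5, 6] is used.

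Sections 2 and 3 recall the setting and the algorithm, and Section 4 gives its pathwise properties. Section 5 states consistency and asymptotic normality for the common criterion. Section 6 specializes to least squares and maximum likelihood. The proofs are collected in the appendix.

## 2 General framework

We adopt the setting of [6]. A mean response $\mu(x,\theta)=\mu_\theta(x)\in\mathbb R$ and vectors $f_\theta(x)\in\mathbb R^p$ are given for $x\in\mathcal X$ and $\theta\in\Theta$. The following conditions are always in force.

* **(b1), (b2)** $\mathcal X$ and $\Theta$ are compact metric spaces.
* **(b3)** $\mu$ is continuous on $\mathcal X\times\Theta$.
* **(b4)** $f_\theta(x)$ is continuous on $\mathcal X\times\Theta$, and $f_\theta(\mathcal X)$ spans $\mathbb R^p$ for every $\theta$.

For a finitely supported signed measure $\nu$ on $\mathcal X$ and a scalar, vector or matrix valued function $g$, write $\langle\nu,g\rangle=\sum_x\nu(x)g(x)$. A design $\xi$ is a finitely supported probability measure, with information matrix
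$$M(\xi,\theta)=\langle\xi,f_\theta f_\theta^{\mathsf T}\rangle .$$
It is saturated if it has exactly $p$ support points. Two classes of models are considered.

*Condition (SI).* For any $p$ distinct points $z_1,\dots,z_p\in\mathcal X$, the values $\mu_\theta(z_1),\dots,\mu_\theta(z_p)$ determine $\theta$.

*Condition $(\mathrm{GLM}^*)$.* $\Theta\subseteq\mathbb R^p$, and
$$f_\theta(x)=\psi(x,\theta)f(x),\qquad \mu_\theta(x)=G\bigl(f^{\mathsf T}(x)\theta\bigr).$$
Here $\psi>0$ and $f:\mathcal X\to\mathbb R^p$ are continuous. The function $G$ is continuously differentiable, with $G'>0$, on an open interval $I$ containing all values $f^{\mathsf T}(x)\theta$.

Fix $\bar\theta\in\Theta$, which will later be the true parameter point. Let $d_*$ and $d_{\mathrm s*}$ be the maxima of $\det M(\xi,\bar\theta)$ over all designs and over all saturated designs, respectively. Let $\mathcal M_{\mathrm s*}$ be the set of information matrices at $\bar\theta$ of the saturated designs attaining $d_{\mathrm s*}$. By strict concavity of $\log\det$, all designs attaining $d_*$ have the same information matrix $M_*$.

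*Condition $(\mathrm{SD})(\bar\theta)$.* The set $\mathcal M_{\mathrm s*}$ has a single element, denoted by $M_{\mathrm s*}$.

*Condition $(\mathrm{SD}^*)(\bar\theta)$.* $d_{\mathrm s*}=d_*$.

The second condition implies the first, with $M_{\mathrm s*}=M_*$.

## 3 Adaptive $p$-step-ahead algorithm

For $\mathbf z=(z_1,\dots,z_p)\in\mathcal X^p$ put
$$\Delta(\mathbf z,\theta)=\bigl(\det[f_\theta(z_1),\dots,f_\theta(z_p)]\bigr)^2,$$
and let $Z(\theta)$ be the set of maximizers of $\Delta(\cdot,\theta)$. The maximum is positive by (b4), so
$$f_\theta(z_1),\dots,f_\theta(z_p)\ \text{ is a basis of }\mathbb R^p\quad\text{for every }\mathbf z\in Z(\theta).\tag{3.1}$$
A saturated design with support $\mathbf z$ and weights $w_1,\dots,w_p$ has determinant $w_1\cdots w_p\,\Delta(\mathbf z,\theta)$. Hence the best saturated designs at $\theta$ are exactly the uniform designs on the tuples in $Z(\theta)$. In particular, $d_{\mathrm s*}>0$.

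Let $n_0=0$, let $n_1\ge1$ be arbitrary, and put $n_k=n_1+(k-1)p$. The $k$-th batch has index set $N_k=\{n_{k-1}+1,\dots,n_k\}$ and points $\mathbf x_k=(x_i)_{i\in N_k}$.

**Algorithm.**

* **(o)** *Initialization.* Choose any first batch $\mathbf x_1$ and observe its responses.
* **(i)** *Iteration.* After $k\ge1$ batches, compute an estimate $\widehat\theta_k\in\Theta$ from the available data. Select
$$\mathbf x_{k+1}\in Z(\widehat\theta_k)\tag{3.2}$$
and observe the responses at these $p$ points.

The design after $k$ batches is $\xi_k=n_k^{-1}\sum_{i\le n_k}\delta_{x_i}$, where $\delta_x$ is the unit mass at $x$. The estimators $\widehat\theta_k$ that drive the algorithm need not be the ones whose asymptotics we study.

## 4 Basic properties of the algorithm

Consider the graph of the iteration rule and the set of all batches it can select,
$$\Gamma=\{(\mathbf z,\theta):\theta\in\Theta,\ \mathbf z\in Z(\theta)\},\qquad Z=\bigcup_{\theta\in\Theta}Z(\theta).$$
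Identifiability will be needed only on $Z$.

*Condition (ID).* For every $\mathbf z\in Z$, the values $\mu_\theta(z_1),\dots,\mu_\theta(z_p)$ determine $\theta$.

**Lemma 4.1.**

(i) *The sets $\Gamma$ and $Z$ are compact.*

(ii) *Each of the conditions (SI) and $(\mathrm{GLM}^*)$ implies (ID).*

Part (i) yields Corollary 4.1 of [6], which we state path by path. Its conclusions hold almost surely whenever $\widehat\theta_k$ is strongly consistent.

**Corollary 4.1.** *On every path of the algorithm with $\widehat\theta_k\to\bar\theta$ the following holds.*

(i) *The distance of $M(\xi_k,\bar\theta)$ from the convex hull of $\mathcal M_{\mathrm s*}$ tends to zero, and $\liminf_k\det M(\xi_k,\bar\theta)\ge d_{\mathrm s*}$.*

(ii) *Under $(\mathrm{SD})(\bar\theta)$, $M(\xi_k,\bar\theta)\to M_{\mathrm s*}$ and $\det M(\xi_k,\bar\theta)\to d_{\mathrm s*}$.*

(iii) *Under $(\mathrm{SD}^*)(\bar\theta)$, $M(\xi_k,\bar\theta)\to M_*$ and $\det M(\xi_k,\bar\theta)\to d_*$.*

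## 5 Adaptive quasi-likelihood estimators

From now on the points and responses are random variables $X_i$ and $Y_i$, and estimators are understood to be measurable. The stochastic model is that of [6].

* **(a1)** There is a filtration $(\mathcal F_k)_{k\ge0}$ such that, for $i\in N_k$, $X_i$ is $\mathcal F_{k-1}$-measurable and $Y_i$ is $\mathcal F_k$-measurable.
* **(a2)** The errors $e_i=Y_i-\mu_{\bar\theta}(X_i)$ are square integrable. Almost surely, the vectors $\mathbf e_k=(e_i)_{i\in N_k}$ satisfy $\mathrm E(\mathbf e_k\mid\mathcal F_{k-1})=0$ for all $k$, and $\sup_k\mathrm E(\|\mathbf e_k\|^2\mid\mathcal F_{k-1})<\infty$.

Alongside the design $\xi_k$ we consider the signed measure
$$\nu_k=\frac1{n_k}\sum_{i\le n_k}e_i\,\delta_{X_i}.$$

**Lemma 5.1.** *Under (a1) and (a2), almost every path has the following property: $\langle\nu_k,g_k\rangle\to0$ for every uniformly convergent sequence of continuous functions $g_k$ on $\mathcal X$.*

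*Remark.* One null set serves for all sequences, so the $g_k$ may depend on the whole path. The lemma applies entrywise to matrix valued functions. It also applies along subsequences, since the missing terms can be set equal to the limit function.

Let $b$ be an infinitely differentiable function on an open interval $J$, with $b''>0$ and $\mu(\mathcal X\times\Theta)\subseteq b'(J)$. Define
$$\tau_\theta=(b')^{-1}\circ\mu_\theta,\qquad L_k(\theta)=\frac1{n_k}\sum_{i\le n_k}\Bigl(Y_i\,\tau_\theta(X_i)-b\bigl(\tau_\theta(X_i)\bigr)\Bigr).$$
Let $\widetilde\theta_k$ be any maximizer of $L_k$ over $\Theta$. For consistency, $b$ need not be related to the distribution of the responses.

**Theorem 5.1.** *Assume (a1), (a2) and (ID). Then $\widetilde\theta_k\to\bar\theta$ a.s., whatever estimators $\widehat\theta_k$ drive the algorithm.*

For asymptotic normality put $v=b''\circ\tau_{\bar\theta}$, and let $\nabla$ denote differentiation with respect to $\theta$. We need a regularity condition, a variance condition and the Lindeberg condition of [6].

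* **(R)** $\Theta\subseteq\mathbb R^p$ and $\bar\theta\in\operatorname{int}\Theta$. The derivatives $\nabla\mu$ and $\nabla^2\mu$ exist and are continuous on $\mathcal X\times\operatorname{int}\Theta$, and $f_{\bar\theta}=v^{-1/2}\,\nabla\mu_{\bar\theta}$.
* **(V)** For some constant $\sigma^2>0$,
$$\mathrm E(\mathbf e_k\mathbf e_k^{\mathsf T}\mid\mathcal F_{k-1})-\sigma^2\operatorname{diag}\bigl(v(X_i):i\in N_k\bigr)\to0\quad\text{a.s.}$$
* **(L)** For every $\varepsilon>0$,
$$\frac1k\sum_{j\le k}\mathrm E\Bigl(\|\mathbf e_j\|^2\,\mathbf 1\bigl(\|\mathbf e_j\|>\varepsilon\sqrt k\bigr)\Bigm|\mathcal F_{j-1}\Bigr)\to0\quad\text{a.s.}$$

**Theorem 5.2.** *Assume (a1), (a2), (R), (V), (L) and $(\mathrm{SD})(\bar\theta)$. If $\widehat\theta_k\to\bar\theta$ and $\widetilde\theta_k\to\bar\theta$ a.s., then*
$$\sqrt{n_k}\,(\widetilde\theta_k-\bar\theta)\xrightarrow{\ \mathrm d\ }\mathrm N\bigl(0,\sigma^2M_{\mathrm s*}^{-1}\bigr).$$

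## 6 Adaptive least squares and maximum likelihood estimators

A least squares estimator $\widehat\theta_k^{(\mathrm{LS})}$ minimizes $\sum_{i\le n_k}(Y_i-\mu_\theta(X_i))^2$ over $\Theta$. Its asymptotic normality is stated in [6] under (L) and the following two conditions.

* **(b5)** $\Theta\subseteq\mathbb R^p$ has interior points, $\nabla\mu$ and $\nabla^2\mu$ exist and are continuous on $\mathcal X\times\operatorname{int}\Theta$, and $f_\theta=\nabla\mu_\theta$ for $\theta\in\operatorname{int}\Theta$.
* **(AH)** $\mathrm E(\mathbf e_k\mathbf e_k^{\mathsf T}\mid\mathcal F_{k-1})\to\sigma^2I_p$ a.s., for a constant $\sigma^2=\sigma^2(\bar\theta)>0$.

The choice $b(t)=t^2/2$ gives Theorems 5.1 and 5.2 of [6].

**Corollary 6.1.** *Assume (a1) and (a2).*

(i) *Under (SI) or $(\mathrm{GLM}^*)$, $\widehat\theta_k^{(\mathrm{LS})}\to\bar\theta$ a.s.*

(ii) *Let (b5), (L), (AH) and $(\mathrm{SD})(\bar\theta)$ hold, with $\bar\theta\in\operatorname{int}\Theta$. If $\widehat\theta_k$ and $\widehat\theta_k^{(\mathrm{LS})}$ converge a.s. to $\bar\theta$, then*
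$$\sqrt{n_k}\,(\widehat\theta_k^{(\mathrm{LS})}-\bar\theta)\xrightarrow{\ \mathrm d\ }\mathrm N\bigl(0,\sigma^2M_{\mathrm s*}^{-1}\bigr).$$

Next let $P_t$, $t\in J$, be a nondegenerate exponential family, with densities $K(y)\exp(ty-b(t))$ relative to some measure on $\mathbb R$. Then $b$ is infinitely differentiable, its derivatives at $t$ are the cumulants of $P_t$, and $b''>0$. Assume $(\mathrm{GLM}^*)$ with $G(I)\subseteq b'(J)$ and
$$\psi(x,\theta)=\frac{G'\bigl(f^{\mathsf T}(x)\theta\bigr)}{\sqrt{b''(\tau_\theta(x))}}.\tag{6.1}$$
Condition (a2) is replaced by a distributional assumption.

* **(a2′)** Given $\mathcal F_{k-1}$, the responses $Y_i$, $i\in N_k$, are independent with distributions $P_{\tau_{\bar\theta}(X_i)}$.

Apart from terms free of $\theta$, the log-likelihood is $n_kL_k(\theta)$. So the maximum likelihood estimator $\widehat\theta_k^{(\mathrm{ML})}$ is the estimator $\widetilde\theta_k$ for this $b$, and we obtain Theorems 6.1 and 6.2 of [6].

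**Corollary 6.2.** *Assume (a1), (a2′) and $(\mathrm{GLM}^*)$ with (6.1).*

(i) *$\widehat\theta_k^{(\mathrm{ML})}\to\bar\theta$ a.s.*

(ii) *Let $G$ be twice continuously differentiable, let $\bar\theta\in\operatorname{int}\Theta$, and let $(\mathrm{SD})(\bar\theta)$ hold. If $\widehat\theta_k\to\bar\theta$ a.s., then*
$$\sqrt{n_k}\,(\widehat\theta_k^{(\mathrm{ML})}-\bar\theta)\xrightarrow{\ \mathrm d\ }\mathrm N\bigl(0,M_{\mathrm s*}^{-1}\bigr).$$

In particular, under the assumptions of part (i) of either corollary, the algorithm driven by the respective estimator satisfies the hypothesis of Corollary 4.1 almost surely.

*Example: Michaelis–Menten model.* Condition (ID) can hold where (SI) fails. Let $\mu_\theta(x)=\vartheta_1x/(\vartheta_2+x)$ and $f_\theta=\nabla\mu_\theta$ on $\mathcal X=[0,c]$, where $c>0$ and $\Theta\subseteq(0,\infty)^2$ has interior points. This case is admitted in Example 1 of [6], but (SI) fails for it because $\mu_\theta(0)=0$ for all $\theta$. However, $f_\theta(0)=0$, so by (3.1) every batch in $Z$ consists of two distinct positive points. The values at two such points determine the affine function $x/\mu_\theta(x)=(\vartheta_2+x)/\vartheta_1$, and hence $\theta$. Thus Theorem 5.1 applies.

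## A Appendix

We use two martingale theorems from Hall and Heyde [7], in the following special cases. Let $u_j$ be real, square integrable martingale differences for $(\mathcal F_j)$.

*Strong law* ([7], Theorem 2.18). If $\sup_j\mathrm E(u_j^2\mid\mathcal F_{j-1})<\infty$ a.s., then $n_k^{-1}\sum_{j\le k}u_j\to0$ a.s.

*Central limit theorem* ([7], Corollary 3.1). Suppose that, for a constant $s^2>0$ and every $\varepsilon>0$,
$$\frac1{n_k}\sum_{j\le k}\mathrm E(u_j^2\mid\mathcal F_{j-1})\to s^2,\qquad \frac1{n_k}\sum_{j\le k}\mathrm E\bigl(u_j^2\,\mathbf 1(|u_j|>\varepsilon\sqrt{n_k})\mid\mathcal F_{j-1}\bigr)\to0$$
in probability. Then $n_k^{-1/2}\sum_{j\le k}u_j\xrightarrow{\mathrm d}\mathrm N(0,s^2)$.

We also use uniform continuity in the following form. If $g_\theta(x)$ is jointly continuous on the product of $\mathcal X$ and a compact parameter set, and $\theta\to\rho$ in that set, then $g_\theta\to g_\rho$ uniformly on $\mathcal X$.

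### A.1 Proofs of the lemmas

**Proof of Lemma 4.1.** (i) The set $\Gamma$ is the intersection, over $\mathbf w\in\mathcal X^p$, of the closed subsets $\{(\mathbf z,\theta):\Delta(\mathbf z,\theta)\ge\Delta(\mathbf w,\theta)\}$ of the compact space $\mathcal X^p\times\Theta$. So $\Gamma$ is compact, and so is its projection $Z$.

(ii) Let $\mathbf z\in Z$. By (3.1) its points are distinct, which settles the case (SI). Under $(\mathrm{GLM}^*)$, (3.1) shows that $f(z_1),\dots,f(z_p)$ is a basis. Since $G$ is injective, the means determine the numbers $f^{\mathsf T}(z_\ell)\theta$, and these determine $\theta$. ∎

**Proof of Lemma 5.1.** For a fixed continuous $g$, apply the strong law to each of
$$u_j=\sum_{i\in N_j}e_i\,g(X_i)\qquad\text{and}\qquad u_j=\sum_{i\in N_j}\Bigl(|e_i|-\mathrm E\bigl(|e_i|\bigm|\mathcal F_{j-1}\bigr)\Bigr).$$
Its hypotheses hold by (a1) and (a2). The first choice gives $\langle\nu_k,g\rangle\to0$ a.s. The conditional means in the second are a.s. bounded by (a2), so it gives
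$$C:=\sup_k\frac1{n_k}\sum_{i\le n_k}|e_i|<\infty\quad\text{a.s.}$$

Since $\mathcal X$ is a compact metric space, there is a countable set $\mathcal G$ that is uniformly dense in the continuous functions on $\mathcal X$. On almost every path, $C<\infty$ and $\langle\nu_k,g\rangle\to0$ for all $g\in\mathcal G$. On such a path let $g_k\to g_\infty$ uniformly. For every $g\in\mathcal G$,
$$|\langle\nu_k,g_k\rangle|\le|\langle\nu_k,g\rangle|+C\|g_k-g\|_\infty\longrightarrow C\|g_\infty-g\|_\infty .$$
The limit is arbitrarily small for suitable $g$. ∎

### A.2 Proofs of the theorems

**Proof of Theorem 5.1.** Define the jointly continuous function
$$D_\theta=b(\tau_\theta)-b(\tau_{\bar\theta})-b'(\tau_{\bar\theta})\,(\tau_\theta-\tau_{\bar\theta}).$$
By strict convexity of $b$ we have $D_\theta(x)\ge0$, with equality only if $\mu_\theta(x)=\mu_{\bar\theta}(x)$. Substituting $Y_i=b'(\tau_{\bar\theta}(X_i))+e_i$ gives
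$$L_k(\theta)-L_k(\bar\theta)=\langle\nu_k,\tau_\theta-\tau_{\bar\theta}\rangle-\langle\xi_k,D_\theta\rangle,$$
and this difference is nonnegative at $\theta=\widetilde\theta_k$.

Fix a path as in Lemma 5.1, and a subsequence along which $\widetilde\theta_k$ converges, to $\rho$ say. Every batch after the first lies in $Z$. Hence, along the subsequence,
$$\begin{aligned}
0\le\frac{k-1}{n_k}\,\min_{\mathbf z\in Z}\sum_{\ell=1}^pD_\rho(z_\ell)&\le\langle\xi_k,D_\rho\rangle=\langle\xi_k,D_{\widetilde\theta_k}\rangle+o(1)\\
&\le\langle\nu_k,\tau_{\widetilde\theta_k}-\tau_{\bar\theta}\rangle+o(1)\longrightarrow0 .
\end{aligned}$$
The minimum is attained because $Z$ is compact, and it is zero because $(k-1)/n_k\to1/p$. So $\mu_\rho$ and $\mu_{\bar\theta}$ agree at all points of some $\mathbf z\in Z$, and (ID) gives $\rho=\bar\theta$. Thus $\bar\theta$ is the only cluster point of $\widetilde\theta_k$ in the compact space $\Theta$. ∎

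**Proof of Theorem 5.2.** The function $\tau$ inherits the smoothness of $\mu$ stated in (R). Put $g=\nabla\tau_{\bar\theta}=\nabla\mu_{\bar\theta}/v$. Then
$$g\,(\nabla\mu_{\bar\theta})^{\mathsf T}=v\,gg^{\mathsf T}=f_{\bar\theta}f_{\bar\theta}^{\mathsf T}.\tag{A.1}$$
Write $h_k=\widetilde\theta_k-\bar\theta$. We show that
$$\text{a.s., }\ A_kh_k=\langle\nu_k,g\rangle\ \text{ for all large }k,\ \text{ with matrices }A_k\to M_{\mathrm s*},\tag{A.2}$$
and that
$$\sqrt{n_k}\,\langle\nu_k,g\rangle\xrightarrow{\ \mathrm d\ }\mathrm N(0,\sigma^2M_{\mathrm s*}).\tag{A.3}$$
Since $M_{\mathrm s*}$ is nonsingular, the theorem then follows by Slutsky's lemma.

*Ad (A.2).* Fix a path as in Lemma 5.1 on which both sequences of estimates converge to $\bar\theta$. For large $k$, the point $\widetilde\theta_k$ lies in a fixed closed ball about $\bar\theta$ contained in $\operatorname{int}\Theta$. Therefore
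$$0=\nabla L_k(\widetilde\theta_k)=\langle\nu_k,\nabla\tau_{\widetilde\theta_k}\rangle-\bigl\langle\xi_k,(\mu_{\widetilde\theta_k}-\mu_{\bar\theta})\,\nabla\tau_{\widetilde\theta_k}\bigr\rangle .$$
Define functions on $\mathcal X$ by
$$m_k=\int_0^1\nabla\mu_{\bar\theta+sh_k}\,\mathrm ds,\qquad H_k=\int_0^1\nabla^2\tau_{\bar\theta+sh_k}\,\mathrm ds .$$
Insert $\nabla\tau_{\widetilde\theta_k}=g+H_kh_k$ in the first term of the score equation, and $\mu_{\widetilde\theta_k}-\mu_{\bar\theta}=m_k^{\mathsf T}h_k$ in the second. This gives $A_kh_k=\langle\nu_k,g\rangle$ with
$$A_k=\bigl\langle\xi_k,\nabla\tau_{\widetilde\theta_k}\,m_k^{\mathsf T}\bigr\rangle-\langle\nu_k,H_k\rangle .$$
The continuous functions $\nabla\tau_{\widetilde\theta_k}$, $m_k$ and $H_k$ converge uniformly to $g$, $\nabla\mu_{\bar\theta}$ and $\nabla^2\tau_{\bar\theta}$, respectively. By (A.1) and Lemma 5.1, $A_k=M(\xi_k,\bar\theta)+o(1)$. This tends to $M_{\mathrm s*}$ by Corollary 4.1(ii).

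*Ad (A.3).* Fix $a\in\mathbb R^p\setminus\{0\}$ and consider the martingale differences $u_j=\sum_{i\in N_j}e_i\,a^{\mathsf T}g(X_i)$. By (V), (A.1) and the boundedness of $g$,
$$\mathrm E(u_j^2\mid\mathcal F_{j-1})=\sigma^2\sum_{i\in N_j}\bigl(a^{\mathsf T}f_{\bar\theta}(X_i)\bigr)^2+o(1)\quad\text{a.s. as }j\to\infty .$$
Averaging and using Corollary 4.1(ii) again,
$$\frac1{n_k}\sum_{j\le k}\mathrm E(u_j^2\mid\mathcal F_{j-1})=\sigma^2a^{\mathsf T}M(\xi_k,\bar\theta)\,a+o(1)\longrightarrow\sigma^2a^{\mathsf T}M_{\mathrm s*}\,a\quad\text{a.s.}$$
Moreover, $|u_j|\le c\|\mathbf e_j\|$ for a constant $c>0$, and $n_k\ge k$. So the Lindeberg sum of the $u_j$ is at most $c^2$ times the expression in (L), with $\varepsilon/c$ in place of $\varepsilon$. The central limit theorem and the Cramér–Wold device give (A.3). ∎

### A.3 Proofs of the corollaries

**Proof of Corollary 4.1.** For $j\ge2$ let $M_j$ be the information matrix at $\bar\theta$ of the uniform design on $\mathbf x_j$. By (3.2) the pairs $(\mathbf x_j,\widehat\theta_{j-1})$ lie in the compact set $\Gamma$. Since $\widehat\theta_{j-1}\to\bar\theta$, every subsequence of $(\mathbf x_j)$ has a further subsequence converging to a point of $Z(\bar\theta)$. Hence $M_j=M_j^*+o(1)$ for suitable $M_j^*\in\mathcal M_{\mathrm s*}$. All these matrices are bounded, so
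$$M(\xi_k,\bar\theta)=\frac{n_1}{n_k}M(\xi_1,\bar\theta)+\frac p{n_k}\sum_{j=2}^kM_j=\frac1{k-1}\sum_{j=2}^kM_j^*+o(1).$$
The last average lies in the convex hull of $\mathcal M_{\mathrm s*}$, and its determinant is at least $d_{\mathrm s*}$ by concavity of $\log\det$. This proves (i). In cases (ii) and (iii) the average equals $M_{\mathrm s*}$ and $M_*$, respectively. ∎

**Proof of Corollary 6.1.** Take $b(t)=t^2/2$ on $J=\mathbb R$. Then $\tau=\mu$ and $v=1$, and the sum of squares equals $\sum_{i\le n_k}Y_i^2-2n_kL_k(\theta)$. So $\widehat\theta_k^{(\mathrm{LS})}$ maximizes $L_k$. Part (i) follows from Lemma 4.1(ii) and Theorem 5.1. In part (ii), condition (b5) and $\bar\theta\in\operatorname{int}\Theta$ give (R), and (AH) is (V). So Theorem 5.2 applies. ∎

**Proof of Corollary 6.2.** By (a2′), the errors in batch $k$ are independent and centered given $\mathcal F_{k-1}$. Their conditional variances are $v(X_i)$, and their conditional fourth moments are $\bigl(b^{(4)}+3(b'')^2\bigr)\bigl(\tau_{\bar\theta}(X_i)\bigr)$. Both are bounded by constants, since $\tau_{\bar\theta}(\mathcal X)$ is a compact subset of $J$.

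Hence (a2) holds, and (V) holds with $\sigma^2=1$. Also $\mathrm E(\|\mathbf e_j\|^4\mid\mathcal F_{j-1})\le C_4$ for a constant $C_4$. The expression in (L) is therefore at most $C_4/(\varepsilon^2k)$, and (L) holds.

Part (i) now follows from Lemma 4.1(ii) and Theorem 5.1. In part (ii) we have $\nabla\mu_\theta=G'(f^{\mathsf T}\theta)f$ and $\nabla^2\mu_\theta=G''(f^{\mathsf T}\theta)ff^{\mathsf T}$, which together with (6.1) give (R). So Theorem 5.2 applies. ∎
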